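# WARRANT WITHOUT REACH: WINDOW SPECTRA ACROSS SCALES CERTIFY THEIR OWN DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reading a dimension from local covariance eigenvalues is usually justified by assuming a manifold of large reach, and checking that assumption takes exponentially many samples. We ask whether the eigenvalues can certify the conclusion directly, when nothing is assumed about the data. They can, if the windows are Gaussian and their centres are randomly displaced from the anchors. We define a *spectral defect* $\delta$, an average of explicit functions of window eigenvalues over a range of scales. For every compactly supported law, all but $C\delta/\varepsilon^2$ of the mass lies locally on graphs of slope $O(\varepsilon)$, up to the finest scale examined. The dimension of these graphs is the spectral readout, and it agrees with the growth exponent of the mass. The constant $C$ depends on neither the intrinsic nor the ambient dimension. The defect can be estimated from polynomially many window samples, and it is small on smooth manifolds. The proof rests on an identity by which eigenvalues control the turning of eigenvectors. Without the displacement the theorem is false.

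## 1 INTRODUCTION

Local principal component analysis counts the large eigenvalues of a neighbourhood and reports the count as a dimension. Its guarantees start from a manifold and deduce a spectrum. Anonymous (2027) calls the grounds for reading the count as a dimension its *warrant*, and proves two obstructions. Certifying a reach bound from a $d$-dimensional window takes at least of order $2^d$ samples. Moreover, one covariance matrix is compatible with every latent dimension up to its rank. Remark G.1 of that paper notes that a guarantee tolerating small exceptional sets would need a different theorem, with hypotheses on window averages.

This paper asks whether the spectra themselves can be those hypotheses. Suppose that, on average over anchors and scales, the window eigenvalues of an arbitrary law resemble those of a flat plane. We are told nothing about eigenvectors, window means or window masses. *Must the law be close to a manifold of the indicated dimension, and does the required accuracy deteriorate with that dimension?* The second part decides the statistical question: a theorem requiring accuracy $2^{-d}$ would only move the exponential cost elsewhere.

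**Eigenvalues control eigenvectors.** Each window might look flat while the planes fitted to nearby windows bear no relation to one another. An exact identity rules this out. It expresses a Dirichlet energy of the whole covariance field through eigenvalues alone (Proposition 4.1).

**The spectra certify the geometry.** A small defect yields approximate tangent planes, Lipschitz graphs through most of the mass, and the matching mass exponent, all with absolute constants (Theorem 4.2). This gives a test of polynomial cost that is sound for every compactly supported law and has power on smooth manifolds (Corollary 5.3).

**The centre of the window matters.** Windows centred exactly at data points can all be captured by one small hub. They then report the hub's dimension, whatever the rest of the data looks like (Proposition 6.1). This affects nearest-neighbour patches too.

### 1.1 Contributions

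Our main contribution is a converse to the theory of local PCA, valid over a finite range of scales and free of dimensional constants (§4). Second, we turn it into a finite-sample certificate (§5). Third, we show that the random displacement cannot be removed (§6). Appendix A delimits the claims, and Appendices B–D contain the proofs.

## 2 Related work

Guarantees for multiscale and local PCA assume geometric structure and derive a spectral gap (Little et al., 2017; Lim et al., 2024). Fefferman et al. (2016) test proximity to a manifold for arbitrary laws, from a global sample whose size is exponential in the dimension. Choi (2026) certifies a nearby manifold by verifying an explicit candidate, and uses separate geometric hypotheses to recover the true dimension.

Closest to our theorem is quantitative rectifiability, which goes back to Jones (1990). Sums of discarded eigenvalues, weighted by density, are the squared $\beta_2$ numbers of Azzam & Tolsa (2015) and Edelen et al. (2016), whose rectifiability criteria require density bounds. Azzam et al. (2016, Theorem 1.8) place most of a doubling measure on a Lipschitz graph when its Wasserstein distances to flat measures have a small sum. Their smallness threshold depends on the dimension and the doubling constant. Dąbrowski (2021) characterises rectifiability by Wasserstein coefficients without density or doubling assumptions, again with dimensional constants. All these criteria use more than normalised spectra. We know of no earlier one that uses only such spectra or has absolute constants.

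Our windows are the posteriors of a Gaussian channel, so their normalised covariances are Jacobians of the optimal denoiser. Their mean trace is related to information dimension by Wu & Verdú (2011), and diffusion-based estimators use related quantities under a manifold assumption (Stanczuk et al., 2024; Kamkari et al., 2024). We use the stochastic localization of Eldan (2013), in the Bayesian form described by Klartag & Putterman (2023). Applying Itô's formula to a function of the covariance spectrum is standard there, and one normally bounds the Itô correction to control the spectrum. We use the spectrum to bound the correction.

## 3 The spectral defect

Throughout, $\mu$ is a compactly supported probability law on $\mathbb R^D$, and $X\sim\mu$ and $G\sim N(0,I_D)$ are independent. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Projections are orthogonal, and $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants.

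### 3.1 Windows and readouts

**Definition 3.1 (Jittered window).** The window with centre $y$ and bandwidth $\sigma$ is the law
$$\mu_{y,\sigma}(dz)=\frac{e^{-|z-y|^2/2\sigma^2}\mu(dz)}{w_\sigma(y)},\qquad w_\sigma(y)=\int e^{-|z-y|^2/2\sigma^2}\mu(dz).$$
Let $a(y,\sigma)$ be its mean, and let $S(y,\sigma)=\sigma^{-2}\operatorname{Cov}(\mu_{y,\sigma})$ have eigenvalues $s_i$. A *jittered window* has centre $y=X+\sigma G$. A bar denotes expectation over jittered windows of a given bandwidth.

For Lebesgue measure on a $d$-plane, $S$ is the projection onto that plane. We therefore define the readout, a continuous version of it, and the defect of one window by
$$\hat k=\#\{i:s_i>\tfrac12\},\qquad \kappa=\sum_i\min(1,2s_i),\qquad \Delta=\tfrac12\sum_{s_i\le1/2}s_i+\sum_{s_i>1/2}(1-s_i)^2 .$$

**Definition 3.2 (Spectral defect).** For $0<2\sigma_1\le\sigma_0$,
$$\delta=\int_{\sigma_1}^{\sigma_0}\bar\Delta(\sigma)\frac{d\sigma}{\sigma}+\bar\Delta(\sigma_0)+\bar\Delta(\sigma_1)+|\bar\kappa(\sigma_0)-\bar\kappa(\sigma_1)|.$$

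The last term asks that the mean readout agree at the two ends of the range. No dimension is specified in advance.

### 3.2 The mass exponent

Density-based estimators read dimension from the growth of mass with radius. For our windows the corresponding quantity between scales $\sigma'<\sigma$ is
$$\alpha(x)=\frac{\mathbb E\log w_\sigma(x+\sigma G)-\mathbb E\log w_{\sigma'}(x+\sigma' G)}{\log(\sigma/\sigma')}.$$
It equals $d$ on a $d$-plane. The certificate never measures it.

## 4 Certification theory

Put $R=(I+S)^{-1}$ and define
$$\Gamma=\sigma^2\sum_{j=1}^D\big\|R^{1/2}(\partial_{y_j}S)R^{1/2}\big\|^2,$$
$$\Psi=\sum_i\frac{s_i(1-s_i)^2}{1+s_i},\qquad H=\sum_i\big(2\log(1+s_i)-s_i\big).$$
The energy $\Gamma$ measures how the covariance changes as the window moves, including rotations that leave its eigenvalues fixed. In contrast, $\Psi$ and $H$ depend only on eigenvalues.

**Proposition 4.1 (Turning identity).** *For every $\mu$,*
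$$2\int_{\sigma_1}^{\sigma_0}\bar\Gamma\,\frac{d\sigma}\sigma=2\int_{\sigma_1}^{\sigma_0}\bar\Psi\,\frac{d\sigma}\sigma+\bar H(\sigma_0)-\bar H(\sigma_1)\ \le\ C\delta .$$

**Theorem 4.2 (Spectral certificate).** *For every $\mu$ and $0<2\sigma_1\le\sigma_0$ there are a Borel field of projections $P(x)$, of rank $k(x)$, and a Borel function $g\ge0$ with $\mathbb E\,g(X)^2\le C\delta$, such that the following hold.*

*(i) Readout. For every $\sigma\in[\sigma_1,\sigma_0]$,*
$$\Pr\big(\hat k(X+\sigma G,\sigma)\ne k(X)\big)\le C\delta .$$

*(ii) Geometry. Whenever $|x-x'|\le\sigma_0/2$,*
$$\|P(x)-P(x')\|+\frac{|P(x)^\perp(x'-x)|}{\max(|x'-x|,\sigma_1)}\ \le\ g(x)+g(x').$$

*(iii) Mass. Whenever $\sigma_1\le\sigma'<\sigma\le\sigma_0$,*
$$\mathbb E|\alpha(X)-k(X)|\ \le\ C\delta+C\frac{\sigma^2}{\sigma_0^2}\,\mathbb Ek(X)+\frac1{\log(\sigma/\sigma')}.$$

Part (ii) has the form of the pointwise Sobolev inequality of Hajłasz (1996). It says that $k(x)$ directions suffice to describe the data near $x$. Part (iii) says that the mass fills that many directions. Its middle term reflects the fact that a $k$-dimensional window has radius about $\sigma\sqrt k$.

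**Corollary 4.3 (Lipschitz graphs).** *For $0<\varepsilon\le1/8$, the set $E=\{g\le\varepsilon\}$ has mass at least $1-C\delta/\varepsilon^2$. For each $x\in E$, the function $k$ is constant on $E\cap B(x,\sigma_0/4)$, and this set lies within distance $9\varepsilon\sigma_1$ of a $5\varepsilon$-Lipschitz graph over the range of $P(x)$.*

These statements also apply to the empirical law of a data set. Letting $\sigma_1\to0$ gives an exact statement.

**Corollary 4.4 (All scales).** *Suppose $\int_0^1\bar\Delta\,d\sigma/\sigma<\infty$. Then there is an integer-valued Borel function $k$ with $\Pr(\hat k(X+\sigma G,\sigma)\neq k(X))\to0$ as $\sigma\to0$. For each $d$, the restriction of $\mu$ to $\{k=d\}$ is carried by countably many $d$-dimensional Lipschitz graphs and is absolutely continuous with respect to Hausdorff measure $\mathcal H^d$.*

## 5 Cost and power of the certificate

As in Anonymous (2027), we count samples drawn within windows. The analyst may draw anchors from $\mu$ and independent points from a chosen window. Put
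$$L=\log(\sigma_0/\sigma_1),\qquad K=\min\big(D,\ 1+\log\#\operatorname{supp}\mu\big).$$

**Theorem 5.1 (Polynomial cost and stability).** *(i) For $\eta,\beta\in(0,\frac12)$ let $n=\lceil CK^4L^2/\eta^2\rceil$. From the sample spectra of $O(n\log\frac1\beta)$ jittered windows, with $2n$ points each, one can compute $\hat\delta$ such that $\Pr(|\hat\delta-\delta|>\eta)\le\beta$.*

*(ii) Two laws at total variation distance $p$ have defects differing by at most $CD^2Lp^{1/4}$.*

**Proposition 5.2 (Manifolds have small defect).** *Let $M\subset\mathbb R^D$ be a compact $C^3$ submanifold without boundary, of dimension $d$ and reach $\tau$. Let $\mu$ have a positive $C^1$ density $f$ on $M$ with $|\nabla\log f|\le L_f$. Put $\omega(\sigma)=\sigma(L_f+D/\tau)$. If $\omega(\sigma)\le1$, then*
$$\bar\Delta(\sigma)+\mathbb E|\hat k-d|\le C\omega(\sigma)^2.$$
*Hence $\delta\le C\omega(\sigma_0)^2$ whenever $\omega(\sigma_0)\le1$, uniformly in $\sigma_1$.*

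**Corollary 5.3 (A self-validating readout).** *Accept when $\hat\delta\le2\eta$, taking $K=D$.*

*(Soundness) For every $\mu$, the probability of accepting while $\delta>3\eta$ is at most $\beta$. Outside that event, acceptance implies Theorem 4.2 and Corollary 4.3 with $3\eta$ in place of $\delta$.*

*(Power) The test accepts with probability at least $1-\beta$ on every law of Proposition 5.2 with $\omega(\sigma_0)\le c\sqrt\eta$. It also does so on every law within total variation $c(\eta/(D^2L))^4$ of such a law.*

This is consistent with both obstructions of Anonymous (2027). The test does not certify reach, and it accepts some laws whose support has reach zero. Its conclusion concerns the observed law at stated scales, so a latent dimension hidden behind a channel does not enter.

## 6 Why anchor-centred windows fail: hubs

High-dimensional data can contain hubs, points that are near neighbours of many others (Radovanović et al., 2010). A hub can dictate every anchor-centred spectrum.

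**Proposition 6.1.** *Let $\lambda$ be uniform on a round $d$-sphere, $d\ge1$, and let $\nu$ be any compactly supported law. Fix $\varepsilon,p\in(0,1)$ and $0<\sigma_1<\sigma_0$. There are laws $\mu_T$ in which mass $1-\varepsilon$ consists of translates of $\nu$, each at distance at least $T$ from the rest of the support, with the following property. As $T\to\infty$, uniformly over anchors $x\in\operatorname{supp}\mu_T$:*

*(a) the spectrum of the Gaussian window centred at $x$ converges in $\ell^1$ to that of an anchor-centred window of $\lambda$, uniformly in $\sigma\in[\sigma_1,\sigma_0]$;*

*(b) the spectrum of the ball about $x$ of mass $\varepsilon p$ converges in $\ell^1$ to that of a cap of $\lambda$-mass $p$.*

For a sphere of large radius, the defect computed without jitter is thus arbitrarily small, and every readout equals $d$. Yet $\nu$ may be a solid cube of any dimension. Jitter prevents this because, given the centre, the anchor is itself distributed as a sample from the window.

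## 7 Conclusion

The reach of a manifold is expensive to verify, but a dimension reading can be justified without it. Jittered window spectra that stay near zero and one across scales force most of the law onto Lipschitz graphs of the reported dimension. The accuracy required is the same in every dimension, which is why polynomially many window samples suffice.

## A Summary: claims and limits

The constants in Proposition 4.1, Theorem 4.2 and Corollary 4.3 are absolute. The cost and power bounds depend polynomially on $K$ or $D$, and we have not optimised their exponents. The cost counts window samples: a global sample large enough to populate small windows may still be exponential in $d$. The finite test says nothing about scales below $\sigma_1$. Corollary 4.4 is a sufficient condition for rectifiability, and we do not claim its necessity. We report no experiments.

## B Proofs for Section 4

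### B.1 Coupling the scales

Let $B$ be a Brownian motion independent of $X$. Write $t=\sigma^{-2}=e^u$ and $y_u=X+B_t/t$. The scales $\sigma_0,\sigma_1$ correspond to times $u_0<u_1$, with $u_1-u_0\ge2\log2$ and $|du|=2\,d\sigma/\sigma$. The pair $(X,y_u)$ has the law of $(X,X+\sigma G)$. A subscript $u$ means evaluation at $(y_u,\sigma)$, and $\mathbb E_x$ means expectation with $X$ fixed at $x$.

The conditional law of $X$ given $(y_v)_{v\le u}$ is $\mu_{y_u,\sigma}$. By the covariance equation of stochastic localization (Eldan, 2013; Klartag & Putterman, 2023, §4), its covariance $\Sigma$ satisfies
$$d\Sigma=-\Sigma^2dt+\sum_jT_j\,d\tilde W^j_t,\qquad T_j=\int(z-a)(z-a)^\top(z-a)_j\,d\mu_{y_u,\sigma}(z),$$
where $\tilde W$ is a Brownian motion in the filtration of $y$. Differentiating Definition 3.1 gives $\partial_{y_j}\Sigma=tT_j$. Since $S=t\Sigma$, changing time to $u$ gives
$$dS=(S-S^2)\,du+\sum_jM_j\,dW^j_u,\qquad M_j=\sigma\,\partial_{y_j}S, \tag{1}$$
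for a Brownian motion $W$. By compactness of the support, all coefficients are bounded on bounded time intervals. The stochastic integrals below are therefore martingales.

Let $\Pi$ be the spectral projection of $S$ onto $(\frac12,\infty)$, so that $\hat k=\operatorname{tr}\Pi$. Conditioning on the centre gives
$$\mathbb E\,\sigma^{-2}|\Pi_u^\perp(X-a_u)|^2=\mathbb E\operatorname{tr}(\Pi_u^\perp S_u)\le2\bar\Delta. \tag{2}$$

We use three elementary matrix facts. For a symmetric $Z$, the spectral projection onto $(\frac12,\infty)$ is a nearest projection to $Z$, because $\|Z-Q\|^2=\|Z\|^2+\operatorname{tr}Q(I-2Z)$ for every projection $Q$. Two projections satisfy $|\operatorname{tr}Q-\operatorname{tr}Q'|\le\|Q-Q'\|^2$. Finally,
$$\operatorname{tr}(2Z-Z^2)=\operatorname{tr}Q+2\operatorname{tr}(Q^\perp Z)-\|Z-Q\|^2. \tag{3}$$

### B.2 Proof of Proposition 4.1

We have $H=2\log\det(I+S)-\operatorname{tr}S$ and $2R-I=(I-S)R$. By (1) and Itô's formula, the drift of $H$ is
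$$\operatorname{tr}\big[(2R-I)(S-S^2)\big]-\sum_j\operatorname{tr}(RM_jRM_j)=\Psi-\Gamma.$$
Taking expectations proves the identity.

Termwise, $\Psi\le2\Delta$ and $0\le\kappa-\hat k\le4\Delta$. The function $h(s)=2\log(1+s)-s$ satisfies $|h(s)|\le s$, $h'(1)=0$ and $|h''|\le2$ on $[0,\infty)$. Hence $|H-h(1)\hat k|\le2\Delta$, and so $|H-h(1)\kappa|\le C\Delta$. This proves the inequality. ∎

### B.3 The field of planes

We follow the eigenvectors through the bounded matrix $F=4R(I-R)$. Its eigenvalues are
$$\frac{4s_i}{(1+s_i)^2}=1-\Big(\frac{1-s_i}{1+s_i}\Big)^2.$$
Therefore
$$0\preceq F\preceq I,\qquad \|F-\Pi\|^2\le8\Delta. \tag{4}$$

**Lemma B.1.** *The drift of $F_u$ has trace norm at most $4\Psi+8\Gamma$. Its martingale coefficients are $\sigma\partial_{y_j}F$, and $\sum_j\|\sigma\partial_{y_j}F\|^2\le16\Gamma$.*

*Proof.* Put $N_j=RM_jR$ and $J=\sum_jRM_jRM_jR\succeq0$. Since $0\prec R\preceq I$, both $\sum_j\|N_j\|^2$ and $\operatorname{tr}J$ are at most $\Gamma$. Itô's formula gives
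$$dR=\big(J-R^2S(I-S)\big)du-\sum_jN_j\,dW^j,\qquad dF=\Lambda(dR)-4\sum_jN_j^2\,du,$$
where $\Lambda(Z)=2(I-2R)Z+2Z(I-2R)$. As $\|I-2R\|_{\rm op}\le1$, the map $\Lambda$ has norm at most $4$ for both the trace and Frobenius norms. Also
$$\Lambda\big(-R^2S(I-S)\big)=4R^3S(I-S)^2,$$
which is positive semidefinite with trace at most $4\Psi$. The terms $\Lambda(J)$ and $4\sum_j N_j^2$ each have trace norm at most $4\Gamma$. Finally, $\sigma\partial_{y_j}F=-\Lambda(N_j)$. ∎

The Gaussian Poincaré inequality, applied to each entry of $G\mapsto F(x+\sigma G,\sigma)$, now gives for every $x$ and $u$
$$\mathbb E_x\|F_u-\mathbb E_xF_u\|^2\le16\,\mathbb E_x\Gamma_u. \tag{5}$$

**Lemma B.2.** *There is a Borel field of projections $P$ with*
$$\mathbb E\sup_{u_0\le u\le u_1}\|F_u-P(X)\|^2\le C\delta .$$

*Proof.* Write $Z_u=F_u-F_{u_0}=A_u+U_u$, with $A$ the integrated drift and $U$ the martingale part. Lemma B.1, Proposition 4.1 and Doob's inequality give
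$$\mathbb E\sup_u\|A_u\|_1+\mathbb E\sup_u\|U_u\|^2\le C\delta.$$
By (4), $\|Z_u\|_{\rm op}\le1$. Hence $\|Z_u\|^2\le\|A_u\|_1+\|Z_u\|\|U_u\|$, and so $\|Z_u\|^2\le2\|A_u\|_1+\|U_u\|^2$. Thus $\mathbb E\sup_u\|Z_u\|^2\le C\delta$.

Choose $u_*\in[u_0,u_1]$ with $\mathbb E\Gamma_{u_*}\le C\delta$, and put $F_*(x)=\mathbb E_xF_{u_*}$. By (5) and the preceding bound,
$$\mathbb E\sup_u\|F_u-F_*(X)\|^2\le C\delta.$$
Let $P(x)$ be the spectral projection of $F_*(x)$ onto $(\frac12,\infty)$. It is a nearest projection, so
$$\|F_*(X)-P(X)\|\le\|F_*(X)-F_{u_0}\|+\|F_{u_0}-\Pi_{u_0}\|.$$
By (4), the right side has second moment at most $C\delta$. ∎

Put $k=\operatorname{tr}P$. Lemma B.2 and (4) imply, for $u\in[u_0,u_1]$,
$$\mathbb E|\hat k_u-k(X)|\le\mathbb E\|\Pi_u-P(X)\|^2\le C\big(\delta+\bar\Delta(\sigma)\big). \tag{6}$$

### B.4 Proof of Theorem 4.2(i), (ii) and Corollary 4.3

*Part (i).* With probability at least $1-C\delta$, both $\sup_u\|F_u-P(X)\|<\frac19$ and $\|F_{u_0}-\Pi_{u_0}\|<\frac12$. On this event $F_u$ never has the eigenvalue $\frac89$, so $S_u$ never has the eigenvalue $\frac12$. By continuity, $\hat k_u$ is constant in $u$. Since $\|\Pi_{u_0}-P(X)\|<1$, the constant is $k(X)$.

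*Part (ii).* Define
$$q(x)=\mathbb E_x\Big[\sup_u\|F_u-P(x)\|^2+\int_{u_0}^{u_1}\big(\Delta_u+\sigma^{-2}|\Pi_u^\perp(x-a_u)|^2\big)du\Big]. \tag{7}$$
By Lemma B.2 and (2), $\mathbb Eq(X)\le C\delta$. Measure how well one window describes $x$ by
$$e_x(y,\sigma)=\|\Pi(y,\sigma)-P(x)\|^2+\sigma^{-2}\big|\Pi(y,\sigma)^\perp(x-a(y,\sigma))\big|^2.$$

Let $|x-x'|\le\sigma_0/2$ and $\rho=\max(|x-x'|,\sigma_1)$. Then $[\rho,2\rho]\subset[\sigma_1,\sigma_0]$, and (4) gives
$$\int_\rho^{2\rho}\mathbb E\,e_x(x+\sigma G,\sigma)\frac{d\sigma}\sigma\le Cq(x).$$
The same holds for $x'$.

For $\sigma\ge\rho$, the minimum of the densities of $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ has integral at least $2\Pr(N(0,1)>\frac12)>\frac12$, in every dimension. Integrate $e_x+e_{x'}$ against this minimum and over $\sigma\in[\rho,2\rho]$. It follows that some single window $(y,\sigma)$, with $\sigma\le2\rho$, has
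$$e_x+e_{x'}\le b^2:=C\big(q(x)+q(x')\big).$$
Comparing both points with this window gives $\|P(x)-P(x')\|\le2b$ and
$$|P(x)^\perp(x'-x)|\le b|x'-x|+|\Pi^\perp(x'-a)|+|\Pi^\perp(x-a)|\le5b\rho.$$
Take $g=C\sqrt q$. ∎

*Corollary 4.3.* The mass bound is Markov's inequality. On $E\cap B(x,\sigma_0/4)$ we have $\|P(z)-P(x)\|\le2\varepsilon<1$, so the rank is constant. For $z,z'$ in this set, part (ii) gives
$$|P(x)^\perp(z-z')|\le4\varepsilon\max(|z-z'|,\sigma_1).$$
On a maximal $\sigma_1$-separated subset, $P(x)^\perp z$ is therefore a function of $P(x)z$ with Lipschitz constant at most $4\varepsilon/\sqrt{1-16\varepsilon^2}\le5\varepsilon$. Extend it by Kirszbraun's theorem. Every remaining point is within $\sigma_1$ of the subset, so its vertical distance to the graph is at most $4\varepsilon\sigma_1+5\varepsilon\sigma_1$. ∎

### B.5 Proof of Theorem 4.2(iii)

We show that no part of the law has a mass exponent much above its readout, while the whole law has one that is not much below.

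Let $A$ be Borel with $\mu(A)>0$. Define $w^A_\sigma$ and $S^A$ as in Definition 3.1, using the unnormalised restriction $\mu|_A$. Put
$$I_A(u)=-\mathbb E[1_A(X)\log w^A_\sigma(y_u)],\qquad m_A(u)=\mathbb E[1_A(X)\operatorname{tr}S^A_u].$$
Set both to zero for null sets, and omit the subscript when $A=\mathbb R^D$.

Conditionally on $X\in A$, the mutual information between $X$ and $y_u$ is $I_A/\mu(A)+\log\mu(A)-D/2$. By Guo et al. (2005), its derivative in $t$ is half the expected trace of the posterior covariance. Together with the trace of (1) for the conditioned law, this gives
$$I_A'=\tfrac12m_A,\qquad m_A'+m_A=\mathbb E\big[1_A\operatorname{tr}\big(2S^A-(S^A)^2\big)\big]. \tag{8}$$
The second identity is also a form of the derivative formula of Payaró & Palomar (2009).

A variance is at most the second moment about any other point. Hence $0\le m_A\le m\le D$, and by (2),
$$\mathbb E[1_A\operatorname{tr}(\Pi^\perp S^A)]\le\mathbb E[1_A\,\sigma^{-2}|\Pi^\perp(X-a)|^2]\le2\bar\Delta.$$
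Here $\Pi$ and $a$ still refer to the unrestricted law. Apply (3) with $Q=\Pi$ to obtain the first inequality below. The second follows from $2s-s^2=1-(1-s)^2$.
$$m_A'+m_A\le\mathbb E[1_A\hat k_u]+4\bar\Delta,\qquad m'+m\ge\mathbb E\hat k_u-\bar\Delta. \tag{9}$$

Since $\operatorname{tr}S\le2\hat k+2\Delta$, (6) gives $m(u_0)\le2\mathbb Ek+C\delta$. Insert (6) in (9), multiply by $e^u$ and integrate from $u_0$. At all bandwidths in $[\sigma',\sigma]$ we obtain
$$m_A\le\mathbb E[1_Ak]+\theta,\qquad m\ge\mathbb Ek-\theta,\qquad \theta:=C\delta+C\frac{\sigma^2}{\sigma_0^2}\mathbb Ek.$$

The ratio $\pi=w^A_\sigma(y_u)/w_\sigma(y_u)$ equals $\Pr(X\in A\mid y_u)$. Therefore
$$I_A+\mathbb E[1_A\log w_\sigma(y_u)]=\mathbb E[\pi\log(1/\pi)]\in[0,1/e].$$
Integrate $I_A'=m_A/2$ and $I'=m/2$ between the two bandwidths, a time interval of length $2\log(\sigma/\sigma')$. This gives
$$\mathbb E[1_A(\alpha-k)]\le\theta+\frac1{e\log(\sigma/\sigma')},\qquad \mathbb E(\alpha-k)\ge-\theta.$$
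Take $A=\{\alpha>k\}$ and use $|v|=2v_+-v$. ∎

### B.6 Proof of Corollary 4.4

*Convergence.* Take $\sigma_0=1$, and let $\sigma_1\to0$ along a sequence with $\bar\Delta(\sigma_1)\to0$. As $\kappa\le D$, the defect stays bounded, so $\mathbb E\int_0^\infty\Gamma_u\,du<\infty$. By Lemma B.1, $F_u$ converges almost surely. By (4) and $\int_0^\infty\Delta_u\,du<\infty$, the distance $\|F_u-\Pi_u\|$ tends to zero along a sequence, so the limit is a projection. By (5) and bounded convergence, its conditional variance given $X$ vanishes.

Write the limit as $P(X)$ and put $k=\operatorname{tr}P$. The continuity argument of part (i) shows that $\hat k_u=k(X)$ eventually, almost surely.

*Graphs.* Define $q_n$ by (7) with this $P$, $u_0=n$ and $u_1=\infty$. Then $q_n\downarrow0$ $\mu$-almost everywhere. The proof of part (ii) applies to distinct $x,x'$ with $\sigma_1=0$. The sets $\{C\sqrt{q_n}\le\frac18\}$ therefore lie locally on Lipschitz graphs of dimension $k$, and together they have full mass.

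*Absolute continuity.* For almost every $x$ we have $\mathbb E_xF_u\to P(x)$. Once $\|\mathbb E_xF_u-P(x)\|\le\frac12$, the event $\hat k_u\ne k(x)$ forces $\|\Pi_u-\mathbb E_xF_u\|\ge\frac12$. By (4) and (5), this has probability at most $C\,\mathbb E_x(\Delta_u+\Gamma_u)$. Since $|\hat k-k|\le D$,
$$\int_0^\infty\mathbb E_x|\hat k_u-k(x)|\,du<\infty\quad\text{for }\mu\text{-almost every }x. \tag{10}$$

Suppose absolute continuity fails for some $d$, necessarily $d\ge1$. Then there is a compact $A\subset\{k=d\}$ on one $d$-dimensional Lipschitz graph, with $\mu(A)>0$ and $\mathcal H^d(A)=0$, on which (10) is bounded.

We have $I\le I_A+I_{A^c}$, because $w^A,w^{A^c}\le w$. Integrate (9) for $A^c$ and for the whole space, using (8) and the boundedness of $m$ and $m_{A^c}$. As $u\to\infty$,
$$I_A(u)\ge I(u)-I_{A^c}(u)\ge\tfrac12\int_0^u\mathbb E[1_A\hat k_v]\,dv-O(1)\ge\tfrac{d}{2}\,\mu(A)\,u-O(1).$$
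The mutual information given $X\in A$ is thus at least $d\log(1/\sigma)-O(1)$.

However, $A$ projects to a compact Lebesgue-null subset of a $d$-plane, so it can be covered by $N_\sigma=o(\sigma^{-d})$ balls of radius $\sigma$. Revealing a ball containing $X$ costs at most $\log N_\sigma$. The information remaining is at most $\frac12$, by comparison with the Gaussian centred at that ball's centre. The mutual information is therefore at most $\log N_\sigma+\frac12$, a contradiction. ∎

## C Proofs for Section 5

Given $y=X+\sigma G$, draw $X'$ from $\mu_{y,\sigma}$, conditionally independently of $X$. Then $G'=(y-X')/\sigma$ is also standard Gaussian. Thus $\xi=(X-X')/\sigma=G'-G$ satisfies $\mathbb E|\xi|^8\le CD^4$.

Suppose $\mu$ consists of $N$ atoms $x_i$ with masses $p_i$, and let $\gamma_i$ be the density of $N(x_i,\sigma^2I)$. Then
$$\Pr(X=x_i,X'=x_j)=\int\frac{p_i\gamma_i\,p_j\gamma_j}{\sum_lp_l\gamma_l}\le\int\sqrt{p_i\gamma_i\,p_j\gamma_j}=\sqrt{p_ip_j}\,e^{-|x_i-x_j|^2/8\sigma^2}.$$
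Summing gives $\Pr(|\xi|^2>v)\le Ne^{-v/8}$. In all cases, therefore,
$$\mathbb E|\xi|^8\le CK^4. \tag{11}$$

### C.1 Proof of Theorem 5.1

(i) From window samples $z_1,\dots,z_{2n}$, form $\xi_i=(z_{2i}-z_{2i-1})/\sigma$ and $\hat S=\frac1{2n}\sum_i\xi_i\xi_i^\top$. Given the window, $\hat S$ is unbiased for $S$. By (11),
$$\mathbb E\|\hat S\|^2+\mathbb E\|S\|^2\le CK^2,\qquad \mathbb E\|\hat S-S\|^2+\mathbb E|\operatorname{tr}(\hat S-S)|^2\le CK^2/n.$$

Each of $\Delta$ and $\kappa$ has the form $\operatorname{tr}\phi(S)$, where $\phi(s)=c_\phi s+\phi_2(s)$, $c_\phi\in\{\frac12,2\}$, and $\phi_2$ is continuous and piecewise smooth with $\phi_2(0)=0$ and $|\phi_2'(s)|\le Cs$. The Cauchy–Schwarz and Hoffman–Wielandt inequalities give
$$|\operatorname{tr}\phi(\hat S)-\operatorname{tr}\phi(S)|\le2|\operatorname{tr}(\hat S-S)|+C(\|\hat S\|+\|S\|)\|\hat S-S\|.$$
So $\operatorname{tr}\phi(\hat S)$ has bias at most $CK^2/\sqrt n$. It lies between $0$ and $C(\operatorname{tr}\hat S+(\operatorname{tr}\hat S)^2)$, so its second moment is at most $CK^4$.

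Use $n$ independent windows at $\sigma_0$, another $n$ at $\sigma_1$, and another $n$ with $\log\sigma$ uniform between them. Substitute the empirical averages in Definition 3.2. The expected error is at most $CK^2L/\sqrt n\le\eta/4$. Markov's inequality and the median of $O(\log\frac1\beta)$ repetitions finish the proof.

(ii) Assume $p>0$. The two joint laws of $(X,y)$ are within $p$ in total variation. Hence the two windows at a common centre are within $2p$ on average. The laws of a centre together with $2n$ window samples are then within $(4n+1)p$. By Cauchy–Schwarz, the two expectations of $\operatorname{tr}\phi(\hat S)$ differ by at most $CD^2\sqrt{np}$. Add the two biases and take $n=\lceil p^{-1/2}\rceil$. ∎

### C.2 Proof of Proposition 5.2 and Corollary 5.3

Let $Q$ be any projection of rank $d$. Since $\|S-\Pi\|\le\|S-Q\|$, we have $|\hat k-d|\le4\|S-Q\|^2$. Comparing (3) for $\Pi$ and for $Q$ gives $2\operatorname{tr}(\Pi^\perp S)\le|\hat k-d|+2\operatorname{tr}(Q^\perp S)$. Consequently
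$$\Delta+|\hat k-d|\le C\big(\|S-Q\|^2+\operatorname{tr}(Q^\perp S)\big). \tag{12}$$

We take $Q=Q_X$, where $Q_z$ is the tangent projection of $M$ at $z$. We use the reach inequalities of Federer (1959) and Boissonnat et al. (2019):
$$|Q_z^\perp(z'-z)|\le\frac{|z'-z|^2}{2\tau},\qquad\|Q_z-Q_{z'}\|_{\rm op}\le\frac{|z'-z|}\tau.$$
Write $\langle\cdot\rangle$ for averages over $z\sim\mu_{y,\sigma}$, and $\omega=\omega(\sigma)$. These inequalities give
$$\mathbb E\operatorname{tr}(Q_X^\perp S)\le\mathbb E|Q_X^\perp\xi|^2\le C\omega^2,\qquad \mathbb E\|Q_X-\langle Q_z\rangle\|^2\le\frac{D\sigma^2}{\tau^2}\mathbb E|\xi|^2\le C\omega^2.$$

It remains to bound $b=\|S-\langle Q_z\rangle\|$. Let $\mathbf h$ be the trace of the second fundamental form, so $|\mathbf h|\le d/\tau$. The divergence theorem gives $\int_M(\nabla\varphi+\varphi\mathbf h)=0$ for every $C^1$ function $\varphi$. Apply it to each coordinate of $(z-a)f(z)e^{-|z-y|^2/2\sigma^2}$. The result is
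$$S-\langle Q_z\rangle=\sigma^{-1}\big\langle V(z)(z-a)^\top\big\rangle,\qquad V(z)=\sigma\nabla\log f+\sigma\mathbf h+\sigma^{-1}Q_z^\perp(z-y).$$
Let $v=\langle|V-\langle V\rangle|^2\rangle$. Cauchy–Schwarz, row by row, gives $b^2\le\|S\|_{\rm op}v\le(1+b)v$. Hence $b^2\le2v+v^2$. Moreover,
$$|V(X)-V(X')|\le2\omega+|Q_X^\perp\xi|+\|Q_X-Q_{X'}\|_{\rm op}|G'|\le2\omega+\frac\sigma\tau\big(|\xi|^2+|\xi||G'|\big).$$
The right side has $L^4$ norm at most $C\omega$. Since $v=\frac12\mathbb E[|V(X)-V(X')|^2\mid y]$, we obtain $\mathbb Eb^2\le C(\omega^2+\omega^4)$.

Now (12) proves the first claim. The bound on $\delta$ follows by integrating over $\sigma$ and using $0\le\kappa-\hat k\le4\Delta$. Corollary 5.3 follows from this bound and Theorem 5.1. ∎

## D Proof of Proposition 6.1

Place $\lambda$ in $\mathbb R^{d+1}$ with $0$ in its support, and let $\nu$ live in $\mathbb R^b$. Put $N=\lceil e^{T^2/\sigma_1^2}\rceil$. On $\mathbb R^{d+1}\times\mathbb R^b\times\mathbb R^N$, define $\mu_T$ as follows. With probability $\varepsilon$, draw a hub point $(z,0,0)$ with $z\sim\lambda$. Otherwise draw $(0,v,Te_j)$, with $v\sim\nu$ and $j$ uniform in $\{1,\dots,N\}$.

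In this proof constants may depend on the fixed data, but not on $T$. The support has diameter $O(T)$. Removing a fraction $\pi$ of a window therefore changes its covariance by $O(\pi T^2)$ in trace norm, and its spectrum by no more than that in $\ell^1$.

(a) From an anchor $(0,v,Te_j)$, the hub has weight at least $c\,e^{-T^2/2\sigma^2}$, and the window conditioned on the hub is $\lambda_{0,\sigma}$. The anchor's own copy of $\nu$ has weight at most $1/N\le e^{-T^2/\sigma^2}$. The other copies together have weight at most $e^{-T^2/\sigma^2}$.

From an anchor in the hub, the hub has weight at least $c$, and the copies have weight at most $e^{-T^2/2\sigma^2}$. In both cases the fraction outside the hub is $O(e^{-T^2/2\sigma_0^2})$. All anchor-centred windows of $\lambda$ at a given bandwidth have the same spectrum, by symmetry, so (a) follows.

(b) For large $T$, a growing ball about $(0,v,Te_j)$ first takes in its own copy and then caps of the hub centred at $0$. It contains the whole hub at radius $\sqrt{T^2+O(1)}$, before it reaches another copy at radius $\sqrt2\,T$. The ball of mass $\varepsilon p$ therefore consists of a cap of $\lambda$-mass $p-O(1/N)$ and a remainder of mass at most $1/N$. The remainder changes the covariance by $O(T^2/N)$, which tends to zero. About an anchor in the hub, the ball is exactly a cap of $\lambda$-mass $p$. ∎
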